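# Minimax Rates for Locally Private Logistic Regression with Group-Dependent Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ono and Minami studied logistic regression under local differential privacy (LDP) when the covariate is missing with a probability that depends on the label. They proposed a preparation phase that learns the missingness mechanism, and they asked for lower bounds on the excess risk. We determine the optimal excess risk when each user belongs to one of $k$ private groups, each with its own unknown mechanism and covariate distribution. Their setting is $k=1$. We assume a scalar covariate in $[-1,1]$ whose variance within each group is bounded below, bounded coefficients, and a privacy budget $\epsilon\le1$. With $n$ users and $N=n\epsilon^2\ge k$, the minimax excess risk over all fully interactive protocols is of order
$$\frac1N+\min\Big\{\frac kN,\ \frac{k^3}{N^2}\Big\}.$$
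For one-round protocols it is $k/N$ with shared randomness, and $\max\{k/N,k^3/N^2\}$, capped at 1, without it. Thus consistent estimation is possible long before the mechanisms can be learned. On the other hand, no interaction improves the rate until $N$ exceeds $k^2$, and the rate $1/N$ available for known mechanisms requires $N\gtrsim k^3$. The interactive lower bound rests on a Fisher information inequality whose least favourable direction is chosen after the transcript is seen.

**Keywords:** missing data, local differential privacy, logistic regression, minimax lower bound, interaction

## 1. Introduction

Logistic regression describes a binary label $Y$ through a covariate $X$ by
$$\Pr(Y=1\mid X=x)=\sigma(\beta_0^*+\beta_1^*x),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
In a survey on a sensitive subject, respondents may distrust the aggregator, and some of their records may lack $X$. Ono and Minami [18] treated these two difficulties together. They let the probability of missingness depend on $Y$, and they required local differential privacy (LDP) for the whole record, including the fact that a value is missing.

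Their two-phase algorithm first estimates the missingness mechanism and then runs private gradient descent with inverse probability weights. Their bound on the excess risk has a variance term of order $\log n/(\epsilon\sqrt n)$ and a bias term caused by the error of the first phase. They left lower bounds open. In particular, one would like to know how much of the price of an unknown mechanism is unavoidable, and when a preparation phase is worth having.

With a single two-parameter mechanism, this price hides in the constants. It becomes visible when the mechanism varies over the population. In the example of [18], single people are more often away when an interviewer calls. The size of that effect plausibly differs between districts, and so does the distribution of expenditure. A respondent's district is also personal information. We therefore give each user a private group label $W\in[k]$. The mechanism and the law of $X$ may depend on $W$, while $\beta^*$ is common to all groups.

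We determine the minimax excess risk in this model up to constants (Theorem 1), for $\epsilon\le1$ and covariate variances bounded below. Write $N=n\epsilon^2$. For $k=1$ the answer is the familiar parametric rate $1/N$. For general $k$ it is governed by the two quantities $k/N$ and $k^3/N^2$, each capped at 1:

- One round without shared randomness gives the larger of the two.
- One round with shared randomness gives $k/N$.
- Arbitrary interaction gives the smaller of the two, plus $1/N$. Two phases suffice.

Our algorithms eliminate the mechanisms through bilinear estimating equations, which we estimate with known private primitives. The main contribution is the lower bound for interactive protocols. It covers protocols that return to the same user many times, and it loses no logarithmic factor.

## 2. Local Differential Privacy

There are $n$ users, and user $i$ holds a record $r_i$. A protocol produces a transcript $Z$, which consists of the aggregator's public coins and finitely many messages. The transcript so far determines the next sender. The law of the next message depends only on that transcript and on the sender's record.

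**Definition 1** ($\epsilon$-LDP [14], [18]). *A protocol is $\epsilon$-LDP if, for every event $E$ and all datasets $r,r'$ that differ in one record,*
$$\Pr(Z\in E\mid r)\le e^\epsilon\Pr(Z\in E\mid r').$$

We compare three nested classes of $\epsilon$-LDP protocols.

- **Private-coin (priv).** Each user sends one message $Z_i$, using only her record and her own randomness.
- **Public-coin (pub).** Each user sends one message, which may also depend on a shared random variable $Z_0$.
- **Fully interactive (int).** Every protocol satisfying Definition 1 is allowed.

Throughout, $0<\epsilon\le1$ and $N=n\epsilon^2$.

Our algorithms use only the Laplace mechanism. To *report* a vector with $\ell_1$ norm at most $G$, a user adds independent Laplace noise of scale $2G/\epsilon$ to each coordinate. If each user reports once, the protocol is $\epsilon$-LDP, even when the reported function and $G$ are chosen from earlier reports.

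## 3. Problem Formulation

Let $\mathbb B=\{\beta\in\mathbb R^2:\|\beta\|\le\sqrt2\}$, and fix $v\in(0,1/2]$. The users' data are independent copies of $(W,X,Y,M)$, generated as follows.

1. The group $W\in[k]$ has probabilities $q_1,\dots,q_k$.
2. Given $W=w$, the covariate $X$ has a law $\nu_w$ on $[-1,1]$ with variance at least $v$.
3. $\Pr(Y=1\mid X,W)=\sigma(\beta_0^*+\beta_1^*X)$, where $\beta^*\in\mathbb B$.
4. $\Pr(M=1\mid X,Y,W=w)=\sigma(\alpha_{w0}+\alpha_{w1}Y)$, where $\alpha_w\in\mathbb B$.

The record $R$ contains $(W,Y,M)$, and it contains $X$ exactly when $M=0$. All of $q,\nu_w,\alpha_w,\beta^*$ are unknown. For $k=1$ this is the model of [18] with the variance condition added.

We write $\pi_{wy}=\Pr(M=0\mid W=w,Y=y)$. These response probabilities, and the conditional probabilities of $Y$, all lie in $[\sigma(-2),\sigma(2)]$. The letters $c,C$ denote positive constants that depend at most on $v$, and $\asymp$ means equality up to such constants.

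Let $\mathcal L(\beta)$ be the expected cross entropy under the law of $(X,Y)$. For each class of protocols, the minimax excess risk is
$$\mathcal R_\bullet=\inf\ \sup\ \mathbb E\big[\mathcal L(\hat\beta)-\mathcal L(\beta^*)\big],\qquad \bullet\in\{\mathrm{priv},\mathrm{pub},\mathrm{int}\}.$$
The infimum is over protocols in the class and estimators $\hat\beta(Z)\in\mathbb B$. The supremum is over the model.

The second-moment matrix of $(1,X)$ has determinant $\operatorname{Var}X\ge v$ and trace at most 2. Hence the Hessian of $\mathcal L$ has eigenvalues in $[c,C]$ on $\mathbb B$. Since $\nabla\mathcal L(\beta^*)=0$,
$$\mathcal L(\beta)-\mathcal L(\beta^*)\asymp\|\beta-\beta^*\|^2\qquad(\beta\in\mathbb B).\tag{1}$$

## 4. Regression without Estimating the Mechanisms

We first reduce the regression to bilinear sums over the groups. We then give three private estimators of such sums. Their accuracy is analyzed in Section 5.

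### 4.1 Bilinear Estimating Equations

Put $q_{wy}=\Pr(W=w,Y=y)$ and $F_{wy}(dx)=\Pr(W=w,Y=y,M=0,X\in dx)$. For positive weights $\omega_1,\dots,\omega_k$, let $\kappa=\sum_w\omega_wq_w^2$ and define
$$\Psi(\beta_1)=\sum_w\omega_w\iint(x-x')e^{-\beta_1(x-x')/2}F_{w1}(dx)F_{w0}(dx'),$$
$$T_0(\beta_1)=\sum_w\omega_wq_{w0}\int e^{\beta_1x}F_{w0}(dx),\qquad T_1=\sum_w\omega_wq_{w1}\int F_{w0}(dx),$$
$$\Phi(\beta)=\big(\Psi(\beta_1),\ e^{\beta_0}T_0(\beta_1)-T_1\big).$$
The first coordinate is an estimating function of Mantel–Haenszel type [17].

**Lemma 1.** *For any positive weights, $\Phi(\beta^*)=0$ and $\|\Phi(\beta)\|\ge c\kappa\|\beta-\beta^*\|$ on $\mathbb B$.*

*Proof.* We have $F_{w1}(dx)=(\pi_{w1}/\pi_{w0})e^{\beta_0^*+\beta_1^*x}F_{w0}(dx)$. After this substitution, the integrand of $\Psi(\beta_1^*)$ is antisymmetric in $(x,x')$. So $\Psi(\beta_1^*)=0$. Also
$$\int F_{w0}(dx)=\pi_{w0}q_{w0},\qquad \int e^{\beta_0^*+\beta_1^*x}F_{w0}(dx)=\pi_{w0}q_{w1},$$
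which gives $T_1=e^{\beta_0^*}T_0(\beta_1^*)$.

Next, $\sigma(-2)^2q_w\nu_w\le F_{wy}\le q_w\nu_w$. With the variance condition, this gives $-\Psi'\ge c\kappa$, $T_0\ge c\kappa$ and $|T_0'|\le C\kappa$ on $[-\sqrt2,\sqrt2]$. Hence $\kappa|\beta_1-\beta_1^*|\le C\|\Phi(\beta)\|$. Finally,
$$|e^{\beta_0}-e^{\beta_0^*}|\,T_0(\beta_1^*)\le\|\Phi(\beta)\|+C\kappa|\beta_1-\beta_1^*|,$$
which bounds the error in the intercept. ∎

A *feature* is a function $f$ of the record with $|f|\le1$. Write $f_w=\mathbb E[1\{W=w\}f(R)]$ and $\mathbf f=(f_w)_{w\in[k]}$, so that $|f_w|\le q_w$. For two features put
$$B(f,g)=\sum_w\omega_wf_wg_w.$$
Then $|B(f,g)|\le\kappa$. Expanding the exponentials in powers of $x$ and $x'$ gives
$$\Phi(\beta)=\sum_j\mathbf c_j(\beta)B(f^j,g^j)\tag{2}$$
with known coefficients $\mathbf c_j(\beta)\in\mathbb R^2$. With $I_y=1\{Y=y,M=0\}$, the pairs $(f^j,g^j)$ are
$$(X^rI_1,\ X^sI_0),\qquad(1\{Y=0\},\ X^sI_0),\qquad(1\{Y=1\},\ I_0)\qquad(r,s\ge0).$$
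Let $\deg j$ be the total power of $X$ in pair $j$. There are at most $d+3$ pairs of degree $d$. Their coefficients satisfy $\sup_{\mathbb B}\|\mathbf c_j\|\le C^{d+1}/d!$.

**Algorithm 1: Bilinear Regression**

1. Reserve $\lfloor n/2\rfloor$ users for choosing the weights.
2. Assign $\lfloor n/\lambda_j\rfloor$ other users to pair $j$, where $\lambda_j=16\cdot2^{\deg j}$.
3. For all $j$ in parallel, compute an estimate $\hat B_j$ of $B(f^j,g^j)$ by one of the subroutines below. Set $\hat B_j=0$ if there are too few users to run it.
4. Output a minimizer $\hat\beta$ over $\mathbb B$ of $\|\hat\Phi(\beta)\|$, where $\hat\Phi=\sum_j\mathbf c_j\hat B_j$.

The sets of users can be chosen disjoint because $\sum_j1/\lambda_j\le1/2$. Only finitely many $\hat B_j$ are nonzero.

### 4.2 One-round Subroutines

These subroutines use $\omega_w=1$, so $\kappa\ge1/k$. To obtain a *histogram* $\hat{\mathbf f}$, each of $m$ users reports the vector with $f(R)$ in coordinate $W$ and zeros elsewhere, and the aggregator averages the reports. Then
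$$\mathbb E\hat{\mathbf f}=\mathbf f,\qquad\operatorname{Cov}(\hat{\mathbf f})\preceq\frac9{m\epsilon^2}I.\tag{3}$$

**Subroutine H (private coins).** Obtain histograms $\hat{\mathbf f}$ and $\hat{\mathbf g}$ from two halves of the users. Return $\langle\hat{\mathbf f},\hat{\mathbf g}\rangle$.

**Subroutine S (public coins).** Form batches of $2\lceil k/\epsilon^2\rceil$ users. For each batch, draw fresh public uniform signs $s_1,\dots,s_k$. Half of the batch reports $s_Wf(R)$, and the other half reports $s_Wg(R)$. Multiply the two sample means, and return the average of these products over the batches.

### 4.3 Two-phase Subroutine

In the preparation phase, the reserved users supply a histogram of the feature 1. Let $\hat q$ be its Euclidean projection onto the probability simplex, and set $\omega_w=1/(\hat q_w+1/k)$. All pairs share these weights.

**Subroutine T (two phases).** Split the users into thirds.

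1. *Preparation phase.* Two of the thirds supply histograms $\hat{\mathbf f}$ and $\hat{\mathbf g}$.
2. *Main phase.* Each remaining user reports the number
$$H(R)=\omega_W\big(\hat f_Wg(R)+\hat g_Wf(R)\big),$$
using the bound $G=\max_w\omega_w(|\hat f_w|+|\hat g_w|)$.
3. Return $\bar H-\sum_w\omega_w\hat f_w\hat g_w$, where $\bar H$ is the mean of the main-phase reports.

With any of the three subroutines, each user reports at most once. Algorithm 1 is therefore $\epsilon$-LDP.

## 5. Utility Analysis

We now show that these algorithms are optimal up to constants.

**Theorem 1.** *In the model of Section 3, for all $n,k\ge1$ and $0<\epsilon\le1$,*
$$\mathcal R_{\rm priv}\asymp\min\Big\{1,\ \max\Big(\frac kN,\frac{k^3}{N^2}\Big)\Big\},$$
$$\mathcal R_{\rm pub}\asymp\min\Big\{1,\ \frac kN\Big\},$$
$$\mathcal R_{\rm int}\asymp\min\Big\{1,\ \frac1N+\min\Big(\frac kN,\frac{k^3}{N^2}\Big)\Big\}.$$
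*The last rate is attained with at most two phases and one report per user. The lower bounds already hold for the squared error of the slope, with equally likely groups and $X\in\{-1,+1\}$. If $\alpha_1,\dots,\alpha_k$ are known, a private-coin protocol has excess risk at most $C\min\{1,1/N\}$ for every $k$.*

By the last statement, all dependence on $k$ is the price of not knowing the mechanisms.

We prove the upper bounds in Section 5.1. Sections 5.2–5.4 prove the interactive and public-coin lower bounds. Section 5.5 treats private coins.

### 5.1 Upper Bounds

The excess risk is bounded on $\mathbb B$, so we may assume $N\ge2$. Put
$$\rho_{\rm H}=\frac kN+\frac{k^3}{N^2},\qquad\rho_{\rm S}=\frac kN,\qquad\rho_{\rm T}=\frac1N+\frac{k^3}{N^2}.$$

**Lemma 2.** *Let $\lambda\ge2$. When run on $\lfloor n/\lambda\rfloor$ users, each subroutine satisfies $\mathbb E[(\hat B-B)^2/\kappa^2]\le C\lambda^2\rho$ with the corresponding $\rho$.*

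*Proof.* Too few users means $n/\lambda<3$ for H and T, and it implies $n/\lambda<4k/\epsilon^2$ for S. In these cases $\lambda^2\rho\ge c$, and $\hat B=0$ suffices because $|B|\le\kappa$. Otherwise, by (3), every histogram has covariance at most $\zeta I$, where $\zeta=C\lambda/N$.

*Subroutine H.* The histograms are independent, and $\|\mathbf f\|^2,\|\mathbf g\|^2\le\kappa$. So $\mathbb E(\hat B-B)^2\le2\kappa\zeta+k\zeta^2$. Divide by $\kappa^2$ and use $\kappa\ge1/k$.

*Subroutine S.* Given the signs, the two sample means are independent. Their expectations are $\langle s,\mathbf f\rangle$ and $\langle s,\mathbf g\rangle$, and their variances are at most $9/k\le9\kappa$. The product is thus unbiased for $B$. Since $\mathbb E\langle s,\mathbf f\rangle^4\le3\kappa^2$, and likewise for $\mathbf g$, its second moment is at most $C\kappa^2$. There are at least $cN/(\lambda k)$ independent batches.

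*Subroutine T.* We have $\omega_w\le k$ and $\sum_w\omega_w^{-1}=2$. The Cauchy–Schwarz inequality gives $\kappa\ge1/2$. Moreover $\omega_wq_w\le1+k\|\hat q-q\|$, so
$$G\le2+k\big(2\|\hat q-q\|+\|\hat{\mathbf f}-\mathbf f\|+\|\hat{\mathbf g}-\mathbf g\|\big),\qquad\mathbb EG^2\le C(1+k^3\zeta).$$
The error decomposes as
$$\hat B-B=\big(\bar H-\mathbb E[\bar H\mid\text{preparation phase}]\big)-\sum_w\omega_w(\hat f_w-f_w)(\hat g_w-g_w).$$
The first term has second moment at most $C\zeta\,\mathbb EG^2$. Because $\omega,\hat{\mathbf f},\hat{\mathbf g}$ are independent, the second has second moment at most $\zeta^2\,\mathbb E\sum_w\omega_w^2\le k^3\zeta^2$. ∎

By Lemma 1 and the definition of $\hat\beta$,
$$\|\hat\beta-\beta^*\|\le C\kappa^{-1}\sup_{\mathbb B}\|\hat\Phi-\Phi\|.$$
Equation (2), Lemma 2 and Minkowski's inequality then give
$$\big(\mathbb E\|\hat\beta-\beta^*\|^2\big)^{1/2}\le\sum_{d\ge0}(d+3)\frac{C^{d+1}}{d!}2^d\sqrt\rho\le C\sqrt\rho .$$
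With (1), this proves the three upper bounds. For the interactive class we use the better of S and T.

Suppose now that the mechanisms are known. Multiply each $I_y$ by $\sigma(-2)/\pi_{Wy}\le1$, and treat all users as one group. The complete-case measures become $\sigma(-2)\Pr(Y=y,X\in dx)$, and $\operatorname{Var}X\ge v$. Lemmas 1 and 2 then apply with $k=1$, and Subroutine H gives risk at most $C/N$.

### 5.2 Likelihood of a Transcript

For the lower bounds, $W$ is uniform and $X\in\{\pm1\}$. From now on $y\in\{\pm1\}$ denotes the value of $2Y-1$. A record is a group together with one of six cells $(y,x)$ or $(y,\bot)$, where $\bot$ marks a missing covariate. A record law has the form $P=k^{-1}\sum_w\delta_w\otimes Q_w$, where $Q_w$ is a law on the cells.

Fix a protocol. We use the standard factorization of its transcript (see, e.g., [5], [11]). Multiply the conditional densities of the messages, and collect the factors by sender. The density of $Z$ given the records becomes $\prod_iK_i(z,r_i)$ with respect to a measure $\mu$.

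By Definition 1, we may restrict $\mu$ to transcripts where all factors are positive and $K_i(z,r)\le e^\epsilon K_i(z,r')$. After absorbing $\prod_i\min_rK_i(z,r)$ into $\mu$, we have $1\le K_i\le e^\epsilon$, and $\mu$ is finite. For independent records with law $P$, the density of $Z$ is
$$p_P(z)=\prod_{i=1}^n\langle K_i,P\rangle,\qquad\langle K_i,P\rangle=\sum_rK_i(z,r)P(r)\ge1.$$

For a signed measure $D$ of total mass zero, define
$$u_i(D)=\frac{\langle K_i,D\rangle}{\langle K_i,P\rangle},\qquad S(D)=\sum_iu_i(D).$$
Both are linear in $D$. Since $(e^\epsilon-1)/2\le\epsilon$,
$$|u_i(D)|\le|\langle K_i,D\rangle|\le\epsilon\|D\|_1.\tag{4}$$

**Lemma 3.** *Let $P$ have full support, and let $Z\sim p_P$. Let $D$ be a fixed measure of mass zero with $\sqrt N\|D\|_1\le\gamma$.*

*(i) $\mathbb ES(D)=0$, and $\mathbb Ee^{\lambda S(D)}\le e^{2\lambda^2\gamma^2}$ for all real $\lambda$.*

*(ii) Suppose $P+D$ is a probability law, and put $L=p_{P+D}(Z)/p_P(Z)$. Then $\mathrm{KL}(p_P\|p_{P+D})\le\gamma^2$. If $\gamma\le1$, then also $\|L-1\|_{L^{16}}\le C\gamma$ and $\|1/L\|_{L^{16}}\le C$.*

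*Proof.* For small $|\lambda|$, the measure $P+\lambda D$ is a probability law, so $\mathbb E\prod_i(1+\lambda u_i)=1$. This is a polynomial identity, and so it holds for all $\lambda$. Its linear coefficient gives $\mathbb ES=0$.

We use the inequalities $u-u^2\le\log(1+u)\le u$, valid for $u\ge e^{-1}-1$. Put $\bar u=\epsilon\|D\|_1$, so that $n\bar u^2\le\gamma^2$. If $|\lambda|\bar u\le1/2$, the identity gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2\gamma^2}$. Otherwise $\lambda S\le n|\lambda|\bar u\le2\lambda^2\gamma^2$ pointwise. This proves (i).

In (ii), we have $1+u_i\ge e^{-\epsilon}$, and hence $S-\gamma^2\le\log L\le S$. The bound on the divergence follows. The moment bounds follow from (i), the inequality $|L-1|\le|\log L|e^{|\log L|}$, and Cauchy–Schwarz. ∎

We also use Le Cam's two-point bound. Suppose the slope is constant under each of two priors, and the two values differ by $\Delta$. If the two transcript laws are within total variation distance $1/2$, then the worst-case mean squared error of the slope is at least $\Delta^2/16$.

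As a first application, take $X$ uniform and $\alpha_w=0$ in every group. Compare $\beta^*=0$ with $\beta^*=(0,h)$, where $h=c\min\{1,N^{-1/2}\}$. The record laws are within $Ch$ in $\ell_1$. Lemma 3(ii) and Pinsker's inequality give
$$\mathcal R_{\rm int}\ge c\min\{1,1/N\}.\tag{5}$$

### 5.3 A Family of Hard Instances

We construct random groups for which $\beta^*$ moves with a parameter $t$, while the expected cell probabilities stay fixed.

Let $t_0=1/20$ and $0<\tau\le\tau_0$, where $\tau_0\le1/10$ is a small absolute constant. For $|t-t_0|<2\tau^2$, let $\mathbb E[2Y-1\mid X]=X/2+t$. The regression coefficients are then
$$\beta_0^*(t)=\operatorname{artanh}(\tfrac12+t)-\operatorname{artanh}(\tfrac12-t),\qquad\beta_1^*(t)=\operatorname{artanh}(\tfrac12+t)+\operatorname{artanh}(\tfrac12-t).$$
They lie in $\mathbb B$, and $d\beta_1^*/dt\ge2t\ge0.06$.

Each group has a latent variable $\xi=(a,b_+,b_-)$. Its coordinates are independent, $a$ is a uniform sign, and $b_\pm$ are standard normal. Call this law $\Pi$.

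In the group, set $\mathbb EX=2(\tau a-t)$. Then $\operatorname{Var}X\ge1/2$, and label $y$ has probability $(1+y\tau a)/2$. The conditional mean of $X$ given the label is
$$\bar x_y(t,a)=\frac{y/2+2(\tau a-t)(1+yt)}{1+y\tau a}=g_y(t)+a\tau d_y(t),$$
where
$$g_y(t)=\frac{y/2-2(t+y\tau^2)(1+yt)}{1-\tau^2},\qquad d_y(t)=\frac{2(1+yt)^2-1/2}{1-\tau^2}\ge1.$$
These functions and their $t$-derivatives are bounded by absolute constants.

We choose the probability of a complete record with label $y$ to be
$$o_y=\frac14+a\eta_y(t)+\tau\tanh b_y,\qquad\eta_y(t)=\frac{g_y(t_0)-g_y(t)}{4\tau d_y(t)}.$$
Here $|\eta_y|\le C\tau$ and $|\eta_y'|\le C/\tau$. For small $\tau_0$, the response probabilities $2o_y/(1+y\tau a)$ lie in $[0.4,0.6]$. Any such pair comes from some $\alpha\in\mathbb B$. So every value of $(t,\xi)$ gives a group allowed by Section 3, and its cell law has full support.

To write this law down, define for $y,s\in\{\pm1\}$ the measure
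$$\Gamma_{y,s}=\sum_{x=\pm1}\frac{1+x\bar x_y(t,s)}2\,\delta_{(y,x)}-\delta_{(y,\bot)}.$$
It has mass zero and $\ell_1$ norm 2, and it does not depend on $\xi$. The cell law is
$$Q_{t,\xi}=\sum_y\Big(\frac{1+y\tau a}2\,\delta_{(y,\bot)}+o_y\Gamma_{y,a}\Big).\tag{6}$$

**Lemma 4.** *The family (6) has the following properties, with absolute constants.*

*(i) $\|Q_{t,\xi}-Q_{t,\xi'}\|_1\le C_0\tau$ for all $\xi,\xi'$.*

*(ii) For each $t$,*
$$\partial_tQ_{t,\xi}=\frac1\tau\sum_{y,s}\phi_{y,s}(\xi)\Gamma_{y,s},\qquad\partial_{b_y}Q_{t,\xi}=\tau\sum_s\psi_{y,s}(\xi)\Gamma_{y,s},$$
*where $|\phi_{y,s}|\le C$, $\int\phi_{y,s}\,d\Pi=0$, $0\le\psi_{y,s}\le1$, and $\int\psi_{y,s}\,d\Pi\ge c$.*

*(iii) $\|\partial_t\partial_{b_y}Q\|_1+\|\partial_{b_y}^2Q\|_1\le C\tau$, and $\partial_{b_+}\partial_{b_-}Q=0$.*

*Proof.* Parts (i) and (iii) follow from (6), since $o_y=1/4+O(\tau)$, $\bar x_y=g_y+O(\tau)$, and $b_y$ enters only through $\tau\tanh b_y$.

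For (ii), take $\psi_{y,s}=1\{a=s\}\operatorname{sech}^2b_y$. Since
$$\partial_t\Gamma_{y,a}=\frac{\partial_t\bar x_y(t,a)}{2\tau d_y}(\Gamma_{y,+}-\Gamma_{y,-}),$$
the first formula holds with the bounded functions
$$\phi_{y,s}=s\Big(1\{a=s\}\,\tau\eta_y'+\frac{o_y\,(g_y'+a\tau d_y')}{2d_y}\Big).$$
The mean of $\phi_{y,s}$ is $\frac s{2d_y}\frac d{dt}\big(\tau\eta_yd_y+g_y/4\big)$. This vanishes by the choice of $\eta_y$. ∎

Draw $\xi_1,\dots,\xi_k$ independently from $\Pi$, and let
$$P_{t,\boldsymbol\xi}=\frac1k\sum_w\delta_w\otimes Q_{t,\xi_w}.$$
Let $\bar p_t$ be the transcript density averaged over $\boldsymbol\xi$. Its Fisher information is
$$J(t)=\int\frac{(\partial_t\bar p_t)^2}{\bar p_t}\,d\mu.$$

### 5.4 Interactive and Public-coin Lower Bounds

**Proposition 1.** *We have $J(t)\le CN/(k\tau^2)$ for all $|t-t_0|<2\tau^2$ in each of the following cases:*

*(a) the protocol is fully interactive, and $\gamma:=C_0\tau\sqrt N/k\le1$;*

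*(b) the protocol is public-coin, and $\tau\le\tau_0$ is arbitrary.*

The derivatives $\partial_tQ_{t,\xi_w}$ are independent and centred. A query fixed in advance therefore sees cancellation among the groups. An interactive protocol can partly learn these derivatives and align later queries with them, which destroys the cancellation.

We restore it by moving the Gaussian coordinates along with $t$. The velocity may depend on the *entire transcript*. We choose it one group at a time, so that the groups' contributions become martingale differences given the transcript. The next lemma justifies this freedom.

Fix $t$. Expectations refer to the joint law of $(\boldsymbol\xi,Z)$ at $t$, and $u_i,S$ are taken at $P_{t,\boldsymbol\xi}$. Write $\boldsymbol\xi=(\mathbf a,\mathbf b)$, with $\mathbf b\in\mathbb R^{2k}$.

**Lemma 5.** *For each $w$ and $y$, let $V_{w,y}$ be a bounded measurable function of $(Z,\xi_1,\dots,\xi_{w-1},a_w)$. Put $P(h)=P_{t+h,(\mathbf a,\mathbf b+hV)}$. Then*
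$$J(t)\le\mathbb E\|V\|^2+\sum_i\mathbb E\,u_i\big(P'(0)\big)^2-\mathbb E\,S\big(P''(0)\big).\tag{7}$$

*Proof.* Fix $z$ and $\mathbf a$. The map $\mathbf b\mapsto\mathbf b+hV$ translates block $w$ by a function of the earlier blocks. It preserves Lebesgue measure, as one sees by integrating the blocks in the order $k,k-1,\dots,1$. Apply this change of variables in the integral that defines $\bar p_{t+h}(z)$. We obtain
$$\frac{\bar p_{t+h}(z)}{\bar p_t(z)}=\mathbb E\big[e^{\Lambda(h)}\,\big|\,Z=z\big],$$
where
$$\Lambda(h)=-h\langle\mathbf b,V\rangle-\frac{h^2}2\|V\|^2+\sum_i\log\frac{\langle K_i,P(h)\rangle}{\langle K_i,P(0)\rangle}.$$
Jensen's inequality gives $\mathrm{KL}(\bar p_t\|\bar p_{t+h})\le-\mathbb E\Lambda(h)$ for small $|h|$, with equality at $h=0$.

Both sides may be differentiated twice under the integral. Indeed, $\mu$ is finite, $1\le K_i\le e^\epsilon$, and $V$ and the derivatives of $Q$ are bounded for fixed $\tau$. The right side minus the left side has a minimum at 0, so its second derivative there is nonnegative. This says $J(t)\le-\mathbb E\Lambda''(0)$, which is (7). ∎

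Let $\mathcal F_w$ be the $\sigma$-field generated by $(Z,\xi_1,\dots,\xi_{w-1})$. Define
$$\theta_{w,y,s}=\frac{\mathbb E[\phi_{y,s}(\xi_w)\mid\mathcal F_w]}{\mathbb E[\psi_{y,s}(\xi_w)\mid\mathcal F_w]}.$$
The likelihood lies in $[1,e^{n\epsilon}]$, so the denominator is at least $ce^{-n\epsilon}$. Thus $\theta_{w,y,s}$ is bounded. It is also typically small, because the transcript says little about any single group.

**Lemma 6.** *If $\gamma=C_0\tau\sqrt N/k\le1$, then $\|\theta_{w,y,s}\|_{L^4}\le C\gamma$.*

*Proof.* We drop the indices $y,s$. For a fixed value $\xi'$, let $L(\xi')$ be the likelihood ratio at $Z$ obtained by replacing $\xi_w$ with $\xi'$. By Lemma 4(i), this replacement changes the record law by at most $C_0\tau/k$ in $\ell_1$. Lemma 3(ii), applied conditionally on $\boldsymbol\xi$, gives
$$\|L(\xi')-1\|_{L^{16}}\le C\gamma,\qquad\|1/L(\xi')\|_{L^{16}}\le C$$
uniformly in $\xi'$.

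Let $\mathcal G\supseteq\mathcal F_w$ be generated by $Z$ and all latent variables except $\xi_w$. Bayes' formula, $\int\phi\,d\Pi=0$ and Jensen's inequality give
$$\big|\mathbb E[\phi(\xi_w)\mid\mathcal G]\big|=\frac{|\int\phi\,(L-1)\,d\Pi|}{\int L\,d\Pi}\le C\int|L-1|\,d\Pi\int L^{-1}d\Pi.$$
By Cauchy–Schwarz, $(\int\psi\,d\Pi)^2\le\int\psi L\,d\Pi\int\psi L^{-1}d\Pi$. Hence
$$\frac1{\mathbb E[\psi(\xi_w)\mid\mathcal G]}=\frac{\int L\,d\Pi}{\int\psi L\,d\Pi}\le C\int L\,d\Pi\int L^{-1}d\Pi.$$
By the inequalities of Hölder and Minkowski, these two quantities have $L^8$ norms at most $C\gamma$ and $C$, respectively.

The functions $x^8$ and $x^{-8}$ (for $x>0$) are convex. Conditional Jensen therefore gives the same two bounds with $\mathcal F_w$ in place of $\mathcal G$. One more application of Hölder's inequality finishes the proof. ∎

*Proof of Proposition 1(a).* We apply Lemma 5 with
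$$V_{w,y}=-\tau^{-2}\theta_{w,y,a_w}$$
and bound the three terms of (7). Note that $k\gamma^2/\tau^4=C_0^2N/(k\tau^2)$.

*First term.* Lemma 6 gives $\|V_{w,y}\|_{L^4}\le C\gamma/\tau^2$. So $\mathbb E\|V\|^2\le Ck\gamma^2/\tau^4$.

*Second term.* By Lemma 4(ii), $P'(0)=k^{-1}\sum_w\delta_w\otimes D_w$, where
$$D_w=\frac1\tau\sum_{y,s}\big(\phi_{y,s}(\xi_w)-\theta_{w,y,s}\psi_{y,s}(\xi_w)\big)\Gamma_{y,s}.$$
The measure $D_w$ is $\mathcal F_{w+1}$-measurable, and $\mathbb E[D_w\mid\mathcal F_w]=0$ by the definition of $\theta$. Also $\mathbb E\|D_w\|_1^2\le C/\tau^2$ by Lemma 6.

Each $K_i(Z,\cdot)$ is $\mathcal F_1$-measurable. Therefore the variables $\langle K_i,\delta_w\otimes D_w\rangle$, $w=1,\dots,k$, are martingale differences, however the protocol chose its queries. By (4),
$$\mathbb E\,u_i(P'(0))^2\le\mathbb E\langle K_i,P'(0)\rangle^2=\frac1{k^2}\sum_w\mathbb E\langle K_i,\delta_w\otimes D_w\rangle^2\le\frac{C\epsilon^2}{k\tau^2}.$$
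The sum over $i$ is at most $CN/(k\tau^2)$.

*Third term.* With the derivatives of $Q$ evaluated at $(t,\xi_w)$,
$$P''(0)=\frac1k\sum_w\delta_w\otimes\Big(\partial_t^2Q+\sum_y\big(2V_{w,y}\,\partial_t\partial_{b_y}Q+V_{w,y}^2\,\partial_{b_y}^2Q\big)\Big).$$
Each derivative of $Q$ has mass zero and is determined by $\boldsymbol\xi$. So Lemma 3(i) applies to it conditionally on $\boldsymbol\xi$. The terms with $\partial_t^2Q$ contribute zero in expectation. By Lemma 4(iii), the scores
$$S\big(k^{-1}\delta_w\otimes\partial_t\partial_{b_y}Q\big),\qquad S\big(k^{-1}\delta_w\otimes\partial_{b_y}^2Q\big)$$
have $L^2$ norm at most $C\gamma$. Linearity of $S$ and Cauchy–Schwarz now give
$$|\mathbb E\,S(P''(0))|\le Ck\gamma\Big(\frac\gamma{\tau^2}+\frac{\gamma^2}{\tau^4}\Big)\le\frac{Ck\gamma^2}{\tau^4}.$$
All three terms are at most $CN/(k\tau^2)$. ∎

*Proof of Proposition 1(b).* Take $V=0$. Lemmas 5 and 3(i) give
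$$J(t)\le\sum_i\mathbb E\langle K_i,\partial_tP_{t,\boldsymbol\xi}\rangle^2.$$
Now $K_i$ depends on the transcript only through $(Z_0,Z_i)$. Given $\boldsymbol\xi$, the law of this pair is at most $e^\epsilon$ times its law when user $i$ holds one fixed record. At the cost of a factor $e$, we may thus take $K_i$ independent of $\boldsymbol\xi$.

The measures $\partial_tQ_{t,\xi_w}$ are independent and centred, with $\ell_1$ norm at most $C/\tau$. By (4), each summand is at most $C\epsilon^2/(k\tau^2)$. ∎

We return to Theorem 1. By Cauchy–Schwarz,
$$\mathrm{TV}(\bar p_{t_0},\bar p_{t_0+h})\le\frac12\int_{t_0}^{t_0+h}\sqrt{J(t)}\,dt.$$
In either case of Proposition 1, this is at most $1/2$ for $h=c\min\{\tau^2,\tau\sqrt{k/N}\}$. The two slopes differ by at least $0.06h$. Le Cam's bound shows that the risk is at least
$$c\min\{\tau^4,\ k\tau^2/N\}.\tag{8}$$

For public-coin protocols, take $\tau=\tau_0$. This gives $\mathcal R_{\rm pub}\ge c\min\{1,k/N\}$.

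For interactive protocols, take $\tau=\min\{\tau_0,\,k/(C_0\sqrt N)\}$. Then $\tau^2\asymp\min\{1,k^2/N\}$, and (8) gives
$$\mathcal R_{\rm int}\ge c\min\Big\{1,\frac kN,\frac{k^3}{N^2}\Big\}.$$
Together with (5), this is the interactive lower bound of Theorem 1.

### 5.5 Private-coin Lower Bound

Since $\mathcal R_{\rm priv}\ge\mathcal R_{\rm pub}$, it remains to prove $\mathcal R_{\rm priv}\ge c\min\{1,k^3/N^2\}$. As in [2], we adapt the prior to the protocol. Our perturbations must have exact signs in order to stay in the model, so we use the following result.

**Gram–Schmidt walk** ([4, Theorem 1.3], rescaled). *If $v_1,\dots,v_k$ are vectors of Euclidean norm at most $\gamma$, there is a random $\mathbf a\in\{\pm1\}^k$ such that $U=\sum_wa_wv_w$ satisfies $\mathbb Ee^{\langle x,U\rangle}\le e^{20\gamma^2\|x\|^2}$ for every vector $x$.*

Let $\tau^4=10^{-4}\min\{1,k^3/N^2\}$. Under $P_0$, every group has the cell law
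$$Q_0(y,x)=\frac{1+\tau^2xy}8,\qquad Q_0(y,\bot)=\frac14.$$
Here $X$ is uniform, the response probability is $1/2$, and $\beta^*=(0,2\operatorname{artanh}\tau^2)$.

Under $P_{\mathbf a}$, group $w$ has the cell law
$$Q_w(y,x)=\frac{(1+\tau a_wx)(1+\tau a_wy)}8,\qquad Q_w(y,\bot)=\frac{1-\tau a_wy}4.\tag{9}$$
Here $X$ has mean $\tau a_w$, the response probability is $(1+\tau a_wy)/2$, and $\beta^*=0$. Both $P_0$ and $P_{\mathbf a}$ belong to the model. Moreover $Q_w=Q_0+\tau a_wD$, where $D(y,x)=(x+y)/8$, $D(y,\bot)=-y/4$, and $\|D\|_1=1$.

Fix a private-coin protocol. Let $\mathbf u_i\in\mathbb R^k$ have coordinates $u_i(\tau k^{-1}\delta_w\otimes D)$, taken at $P_0$. Under $P_0$ these vectors are independent and centred, and
$$p_{P_{\mathbf a}}/p_{P_0}=\prod_i(1+\langle\mathbf a,\mathbf u_i\rangle).$$
Put $A_i=\mathbb E\,\mathbf u_i\mathbf u_i^\top$ and $A=\sum_iA_i$. By (4), the columns of $A^{1/2}$ have norm at most $\gamma=\tau\sqrt N/k$.

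Draw $\mathbf a$ from the walk for these columns, so that $U=A^{1/2}\mathbf a$. Let $(\mathbf a',U')$ be an independent copy. The $\chi^2$-divergence of the resulting mixture from $p_{P_0}$ satisfies
$$1+\chi^2=\mathbb E\prod_i(1+\mathbf a^\top A_i\mathbf a')\le\mathbb Ee^{\langle U,U'\rangle}\le\mathbb Ee^{20\gamma^2\|U\|^2}.$$
The first inequality uses that each factor is nonnegative, being the expectation of a product of likelihood ratios. With an independent standard normal vector $\Xi\in\mathbb R^k$,
$$\mathbb Ee^{20\gamma^2\|U\|^2}=\mathbb Ee^{\sqrt{40}\gamma\langle\Xi,U\rangle}\le\mathbb Ee^{800\gamma^4\|\Xi\|^2}=(1-1600\gamma^4)^{-k/2}\le\sqrt2,$$
because $k\gamma^4\le10^{-4}$.

The total variation distance is therefore less than $1/2$, while the slopes differ by at least $2\tau^2$. Le Cam's bound gives risk at least $c\tau^4$. This completes the proof of Theorem 1. ∎

## 6. Comparison of the Protocols

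Table 1 lists the regimes of Theorem 1.

| Range of $N=n\epsilon^2$ | Private coins | Public coins | Full interaction |
|---|---|---|---|
| $N\le k$ | $1$ | $1$ | $1$ |
| $k\le N\le k^{3/2}$ | $1$ | $k/N$ | $k/N$ |
| $k^{3/2}\le N\le k^2$ | $k^3/N^2$ | $k/N$ | $k/N$ |
| $k^2\le N\le k^3$ | $k/N$ | $k/N$ | $k^3/N^2$ |
| $k^3\le N$ | $k/N$ | $k/N$ | $1/N$ |

**Table 1** Minimax excess risk up to constants, for $\epsilon\le1$.

The two resources help in disjoint ranges. Shared randomness improves on private coins only for $k<N<k^2$. Interaction improves on shared randomness only for $N>k^2$, and its gain grows to a factor of order $k$.

The point $N=k^2$ has a simple meaning. With equal group sizes and binary $X$, changing one $\alpha_w$ changes the transcript law by at most $4N/k^2$ in Kullback–Leibler divergence, by Lemma 3(ii). So for $k\ll N\ll k^2$, no individual mechanism can be estimated consistently, although $\beta^*$ can.

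The groups cannot simply be ignored. Take two equally likely groups of the form (9) with opposite signs. Their pooled law is $Q_0$, which has a different slope. Hence no protocol that discards $W$ is consistent over the model when $k\ge2$.

## 7. Related Work

We discuss regression with incomplete data, private estimation of nonlinear functionals, and lower bounds for interactive protocols.

**Incomplete data.** The problem comes from Ono and Minami [18]. Their upper bound needs no variance condition, whereas Theorem 1 does. That selection on the label changes only the intercept of a logistic model is classical [19]. So is the elimination of nuisance parameters by comparing pairs [16], [17], and Section 4.1 rests on these ideas. Without privacy, Zeng et al. [20] obtain the rate $1/n+k/n^2$ for a homogeneous treatment effect with $k$ strata. That rate is parametric up to $k\asymp n$, while the threshold in our model is $k\asymp N^{1/3}$. Kormos and van der Vaart [15] study doubly robust inference under a fixed local privacy mechanism, without optimizing over protocols.

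**Private functionals and testing.** Subroutine S is the random-sign sketch [3], and random signs were used for private testing in [1]. Subroutine T is a weighted, bias-corrected form of the two-step method of Butucea, Rohde and Steinberger [8], who showed that interaction helps for the quadratic functional of a density. See also [6] for testing. Our consistency thresholds $k^{3/2}$ and $k$ coincide with the sample sizes for private uniformity testing [1], [2], [6].

Issartel [13] gives general LDP lower bounds for additive functionals of discrete distributions. His mechanism-dependent two-point bound is a counterpart of our one-round bound $k/N$. His moment-matching bound extends to sequential protocols, but it vanishes for quadratic functionals once two moments are matched. Our estimating equations are quadratic. In addition, our priors must give every group exactly the same $\beta^*$.

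**Interactive lower bounds.** Lower bounds for private logistic regression with complete data appear in [10], [11]. The methods of [5], [11] handle full interaction through information bounds that add over users. Applied to $\beta^*$ with the nuisance parameters held fixed, they give the term $1/N$.

The range $k\le N\le k^2$ resembles the communication lower bounds for Gap-Hamming [9] and for estimating correlations [12]. Those arguments use two parties with separate inputs. Here a single query can involve the covariate law, the mechanism and their product.

The change of variables in Lemma 5 is a finite-dimensional relative of the adapted shifts in the Boué–Dupuis formula [7]. To our knowledge, it is new to choose this shift from the posterior so as to cancel the effect of adaptive queries, and so is the resulting interactive rate.

## 8. Conclusion

We determined the minimax excess risk of locally private logistic regression with $k$ unknown label-dependent missingness mechanisms, for a bounded scalar covariate with variance bounded below, bounded coefficients and $\epsilon\le1$. A preparation phase improves on one round with shared randomness exactly when $k$ is large and $n\epsilon^2\gg k^2$. Further phases, and repeated queries to the same user, never improve the order of the risk. No protocol removes the price of the unknown mechanisms unless $n\epsilon^2\gtrsim k^3$, apart from the trivial range where $n\epsilon^2$ is bounded.

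Large privacy budgets, response probabilities that tend to zero, and high-dimensional covariates are not covered by our theorem.

## References

[1] Acharya, J., Canonne, C. L., Freitag, C. and Tyagi, H.: Test without Trust: Optimal Locally Private Distribution Testing, *AISTATS* (2019).

[2] Acharya, J., Canonne, C. L. and Tyagi, H.: Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction, *IEEE Transactions on Information Theory*, Vol. 66 (2020).

[3] Alon, N., Matias, Y. and Szegedy, M.: The Space Complexity of Approximating the Frequency Moments, *Journal of Computer and System Sciences*, Vol. 58 (1999).

[4] Bansal, N., Dadush, D., Garg, S. and Lovett, S.: The Gram-Schmidt Walk: A Cure for the Banaszczyk Blues, *STOC* (2018), arXiv:1708.01079.

[5] Barnes, L. P., Chen, W.-N. and Özgür, A.: Fisher Information under Local Differential Privacy, arXiv:2005.10783 (2020).

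[6] Berrett, T. B. and Butucea, C.: Locally Private Non-asymptotic Testing of Discrete Distributions Is Faster Using Interactive Mechanisms, arXiv:2005.12601 (2020).

[7] Boué, M. and Dupuis, P.: A Variational Representation for Certain Functionals of Brownian Motion, *Annals of Probability*, Vol. 26 (1998).

[8] Butucea, C., Rohde, A. and Steinberger, L.: Interactive versus Non-interactive Locally Differentially Private Estimation: Two Elbows for the Quadratic Functional, *Annals of Statistics*, Vol. 51 (2023), arXiv:2003.04773.

[9] Chakrabarti, A. and Regev, O.: An Optimal Lower Bound on the Communication Complexity of Gap-Hamming-Distance, *SIAM Journal on Computing*, Vol. 41 (2012).

[10] Duchi, J. C., Jordan, M. I. and Wainwright, M. J.: Minimax Optimal Procedures for Locally Private Estimation, *Journal of the American Statistical Association*, Vol. 113 (2018).

[11] Duchi, J. and Rogers, R.: Lower Bounds for Locally Private Estimation via Communication Complexity, *COLT* (2019), arXiv:1902.00582.

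[12] Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O.: Communication Complexity of Estimating Correlations, *STOC* (2019).

[13] Issartel, Y.: Functional Estimation under Local Differential Privacy: General Lower Bounds and Applications to Entropy and Power Sums, arXiv:2611.25063 (2026).

[14] Joseph, M., Mao, J., Neel, S. and Roth, A.: The Role of Interactivity in Local Differential Privacy, *FOCS* (2019).

[15] Kormos, M. and van der Vaart, A.: Private Rate-Double-Robust Inference, arXiv:2606.20427 (2026).

[16] Liang, K.-Y. and Qin, J.: Regression Analysis under Non-standard Situations: A Pairwise Pseudolikelihood Approach, *Journal of the Royal Statistical Society, Series B*, Vol. 62 (2000).

[17] Mantel, N. and Haenszel, W.: Statistical Aspects of the Analysis of Data from Retrospective Studies of Disease, *Journal of the National Cancer Institute*, Vol. 22 (1959).

[18] Ono, H. and Minami, K.: Toward Locally Private Logistic Regression with Missing Data, *Computer Security Symposium* (2020).

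[19] Prentice, R. L. and Pyke, R.: Logistic Disease Incidence Models and Case-Control Studies, *Biometrika*, Vol. 66 (1979).

[20] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H.: Causal Inference with High-dimensional Discrete Covariates, arXiv:2405.00118 (2024).
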